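# Suboptimal Arms as Calibrators: The Cost of Order-Aware Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap simulator can be far off in level and still reproduce the differences between arms up to a known tolerance. Poiani, Metelli and Restelli (2022) introduced this order-aware form of multi-fidelity best-arm identification and gave an elimination algorithm for it. We characterize its optimal cost and show that elimination can be arbitrarily wasteful: arms already known to be suboptimal are needed to calibrate one simulator against another.

With $K$ arms and $M$ fidelities, the exact asymptotic cost of every Gaussian instance is the value of a flow problem on the graph of arms and fidelities. Finding the flow can cost of order $KM$ times that value, and this is tight up to logarithms. We also determine the worst-case cost for given gaps, up to logarithms, with no assumption linking costs and tolerances. It can be of order $K$ times smaller than the previous bound. Finally, we characterize when the expensive fidelity can be avoided. For $K$ simulators with independent uniform errors, calibration lowers the smallest resolvable gap from order $1/\sqrt K$ to a sharp threshold at $(\log K)/K$.

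## 1 Introduction

In fixed-confidence *best-arm identification* (BAI), an agent samples $K$ reward distributions until it can name the one with the largest mean, with error probability at most $\delta$ [6, 7]. When samples come from costly simulations, coarser models are often available. The *multi-fidelity* framework [1, 2] gives each model a price and asks for the smallest total expense.

What a coarse model is worth depends on what is known about its error. Most of the literature assumes a bound on the absolute bias [1–5]. Poiani, Metelli and Restelli [1, Section 5] observed that a bias shared by all arms is harmless, and proposed to bound only its *variation* across arms. Their algorithm, IISE-$\gamma$, drops an arm once another arm clearly beats it at a common fidelity. Its guarantee needs an assumption on costs and variations, and it has no matching lower bound. To our knowledge, all later tight results concern absolute bias.

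In this paper, we show that the order-aware problem has a different structure. Each simulator has an unknown offset. Any arm pulled at two fidelities carries information about the difference of their offsets, however poor that arm is. Two arms can therefore be compared through a chain of other arms, even when no cheap simulator separates them directly.

**Contributions.** We express the instance-dependent cost as a flow problem, derive an explicit gap-dependent lower bound, and prove that searching for a chain can cost a factor of order $KM$ (Section 3). We match the gap-dependent bound up to logarithms with Audited Halving (Section 4). We then attain the flow bound with its exact constant, and locate the threshold at which random simulators make the highest fidelity unnecessary (Section 5). Earlier work is discussed in Section 6, and all proofs are in the appendices.

## 2 Setting

There are $K\ge2$ arms and $M\ge 2$ fidelities with known costs $0<\lambda_1\le\dots\le\lambda_M$. Pulling arm $i$ at fidelity $m$ costs $\lambda_m$ and returns an independent reward with mean $\mu_{i,m}$. Rewards are rescaled to be 1-subgaussian. An instance is *Gaussian* if they have law $\mathcal N(\mu_{i,m},1)$.

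The true means are $\mu_i:=\mu_{i,M}$ and the biases are $\xi_{i,m}:=\mu_{i,m}-\mu_i$. The agent knows numbers $\gamma_m\ge0$, with $\gamma_M=0$, such that

$$|\xi_{i,m}-\xi_{j,m}|\le\gamma_m\qquad\text{for all } i,j,m.$$

Matrices $\mu$ with this property are *admissible*. Thus $\gamma_m$ is a known upper bound on the maximum bias variation, written $\phi_m$ in [1]. In the analysis, arm 1 is the unique best arm and $\Delta_j:=\mu_1-\mu_j$.

An algorithm is *$\delta$-correct* if, on every admissible instance with a unique best arm, it stops almost surely and errs with probability at most $\delta$. If it pulls $(i,m)$ a total of $T_{i,m}$ times before its stopping time $\tau$, its *cost complexity* is $c(\tau):=\sum_{i,m}\lambda_m\mathbb E[T_{i,m}]$.

Throughout, $\delta\le0.1$ and $\ell_\delta:=\log(1/(2.4\delta))$. We write $x_+=\max(x,0)$, and set $0/0=0$ and $x/0=\infty$ for $x>0$. The notation $O(\cdot)$ hides universal constants only. Lower bounds concern algorithms with $c(\tau)<\infty$.

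Under Assumption 1 of [1], stated for the $\gamma_m$, the cost of IISE-$\gamma$ is $\widetilde O(H)$ with high probability, where

$$H:=\sum_{j\ge2}F(\Delta_j),\qquad F(u):=\min_m\frac{\lambda_m}{(u-2\gamma_m)_+^2}.\tag{1}$$

## 3 Cost Complexity Lower Bounds

In this section, we give three lower bounds (proofs in Appendix B). The first depends on the whole instance, the second on the gaps only, and the third measures the cost of exploration.

### 3.1 The Calibration Network

An admissible matrix can be written as $\mu_{i,m}=\mu_i+b_m+z_{i,m}$, with *offsets* $b_m$ and *residuals* $z_{i,m}\in[0,\gamma_m]$. Form a directed bipartite graph with a vertex $i$ for each arm and a vertex $v_m$ for each fidelity. Give its arcs the *slacks*

$$s(i\to v_m):=\gamma_m-z_{i,m},\qquad s(v_m\to i):=z_{i,m}.$$

Fidelity $m$ proves that $\mu_i-\mu_j\ge\mu_{i,m}-\mu_{j,m}-\gamma_m$. This bound falls short of the truth by exactly $s(i\to v_m)+s(v_m\to j)$.

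A *chain* $\pi$ is a simple directed path between two arms. Its slack $s(\pi)$ is the sum of the slacks of its arcs, and does not depend on the choice of offsets. Adding the bounds along a chain from 1 to $j$ proves that $j$ is suboptimal whenever $s(\pi)<\Delta_j$.

Chains can also be averaged, and they can share samples. A *flow from $a$ to $j$* is a matrix $f\in\mathbb R^{K\times M}$ whose column sums are zero and whose vector of row sums is $t(e_a-e_j)$ for some $t\ge0$. For an allocation $n\in\mathbb R_+^{K\times M}$, define

$$h(f,\mu):=\sum_{i,m}\Big(f_{i,m}\mu_{i,m}-\frac{\gamma_m}2|f_{i,m}|\Big),\qquad \|f\|_n^2:=\sum_{i,m}\frac{f_{i,m}^2}{n_{i,m}}.$$

Since the column sums vanish, $\sum f_{i,m}\mu_{i,m}=t(\mu_a-\mu_j)+\sum f_{i,m}(z_{i,m}-\gamma_m/2)$. Hence

$$h(f,\mu)\le t(\mu_a-\mu_j)\qquad\text{for every admissible }\mu.\tag{2}$$

So a positive margin $h$ certifies that $a$ beats $j$, and $\|f\|_n$ is the standard error of the margin under the allocation $n$. Define

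$$C^*(\mu):=\min\Big\{2\sum_{i,m}\lambda_mn_{i,m}\ :\ \forall j\ge2\ \ \exists\text{ a flow } f^j \text{ from 1 to } j,\ \ h(f^j,\mu)\ge1,\ \|f^j\|_n\le1\Big\}.$$

This is a second-order cone program with $O(K^2M)$ variables.

**Theorem 1.** *On every Gaussian instance $\mu$, every $\delta$-correct algorithm has $c(\tau)\ge C^*(\mu)\,\ell_\delta$.*

Theorem 5 will show that the constant $C^*(\mu)$ is exact.

For a chain $\pi$ from 1 to $j$, let $\Lambda(\pi)$ be the sum of $\sqrt{\lambda_m}$ over its arcs, and suppose $x:=\Delta_j-s(\pi)>0$. Send $1/x$ units of flow along $\pi$, and allocate $\Lambda(\pi)/(x^2\sqrt{\lambda_m})$ to each of its pairs $(i,m)$. This satisfies the constraint for $j$. Adding the allocations over $j$ gives

$$C^*(\mu)\le\sum_{j\ge2}\ \min_{\pi:1\to j}\frac{2\Lambda(\pi)^2}{(\Delta_j-s(\pi))_+^2}.\tag{3}$$

Up to a constant, the quantity $H$ in (1) is what remains of (3) if one keeps only the direct chains $1\to v_m\to j$ and bounds their slack by $2\gamma_m$.

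### 3.2 The Worst Case for Given Gaps

Calibration helps even against the least favorable biases. For $u>0$, let

$$G_u(\Delta):=\min_m\frac{\lambda_m}{\big(\Delta-\gamma_m-\min\{u,\gamma_m\}\big)_+^2},\qquad W:=\inf_{u>0}\Big\{F(u)+\sum_{j\ge2}G_u(\Delta_j)\Big\}.$$

**Theorem 2.** *For all costs, variations and true means, there is a Gaussian instance with those true means on which every $\delta$-correct algorithm has $c(\tau)\ge W\ell_\delta/2$.*

The term $F(u)$ is a calibration fee, paid once. In return, the loss $2\gamma_m$ in (1) falls to $\gamma_m+\min\{u,\gamma_m\}$ for all arms. Letting $u\to\infty$ shows that $W\le H$.

**Remark 1.** Let $M=2$, so that Assumption 1 of [1] holds trivially. Let $\lambda_2\ge K\lambda_1$ and let every gap equal $3\gamma_1/2$. Then $H=4(K-1)\lambda_2/(9\gamma_1^2)$, while $u=\gamma_1/4$ gives $W\le32\lambda_2/\gamma_1^2$. Thus $H/W\ge(K-1)/72$.

### 3.3 The Cost of Finding a Chain

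The conclusions of [1] point out that its lower bound charges nothing for discovering which fidelities are useful. In the order-aware problem this charge can be very large.

**Theorem 3.** *Let $K\ge3$, $2\le\bar m<M$ and $N:=(K-2)(\bar m-1)$. Suppose that $\gamma_m>0$ for $m<M$ and that $\lambda_M\ge N\lambda_{\bar m}$. For every sufficiently large $C$, there are $N$ Gaussian instances, with identical true means and with $C^*(\mu)\le C$, such that every $\delta$-correct algorithm has $c(\tau)\ge NC/880$ on one of them.*

With an expensive highest fidelity, $N$ is of order $KM$. Theorem 1 then cannot be matched on all instances until $\log(1/\delta)$ is of order $KM$. Three fidelities already force an overhead linear in $K$, whereas the overhead in ordinary BAI is logarithmic [15].

## 4 Audited Halving

In this section, we match Theorem 2 without paying the search cost of Theorem 3. Suppose that arm $a$ ranks above arm $j$ at fidelity $m$. Then $\mu_j\le\mu_a+\gamma_m$. If one accurate comparison shows that $a$ trails some arm by more than $\gamma_m$, it therefore discards *every arm ranked below $a$*.

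For a budget $B\ge\lambda_1$, define the *resolution*

$$\rho(B):=\min_{m:\lambda_m\le B}\Big(\gamma_m+\tfrac12\sqrt{\lambda_m/B}\Big),$$

and fix a minimizer $m(B)$. To *measure* an arm with budget $B$ is to average $\lceil32\beta B/\lambda_{m(B)}\rceil$ fresh pulls at fidelity $m(B)$, with $\beta$ specified below. Let $R:=\lceil\log_2K\rceil$.

---

**Algorithm 1: Audited Halving.** In phase $r=1,2,\dots$, set $T=2^rK\lambda_1$, $\beta=\log(80Kr^2/\delta)$ and $S_1=[K]$.

1. **Halve.** For rounds $k=1,\dots,R$:
   - Measure each arm of $S_k$ with budget $B_k=T/|S_k|$, and rank the arms.
   - Keep the top $\lceil|S_k|/2\rceil$ arms as $S_{k+1}$. Let the pool $A_k$ consist of $S_{k+1}$ and the best-ranked dropped arm.
   - Mark round $k$ *cleared* if the top measurement exceeds that of every dropped arm by more than $\rho(B_k)$.
2. **Audit.** Measure the remaining arm $\hat\imath$ with budget $T$, obtaining $Z$. While some round is not cleared, and at most $16R$ times in total:
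   - Take the first such round $k$. Draw $a$ uniformly from $A_k$ and measure it with budget $T$, obtaining $Z'$.
   - Clear round $k$ if $Z-Z'>\rho(T)+\rho(B_k)$.
3. If all rounds are cleared, **return** $\hat\imath$.

---

**Theorem 4.** *Audited Halving is $\delta$-correct. For all costs, variations and admissible biases, if all gaps are at most 1, then*

$$c(\tau)=O\Big(W\,\log K\;\log\frac{K\log(4W/\lambda_1)}{\delta}\Big).$$

The proof is in Appendix C. The condition on the gaps only prevents $W$ from counting fractions of a pull.

Theorems 2 and 4 determine the gap-dependent cost up to logarithms. The upper bound needs no analogue of Assumption 1 of [1] and contains no factor depending on $M$. In the setting of Remark 1, the algorithm pulls only $O(\log K)$ arms per phase for audits, whatever the biases are.

The factor $\log K$ in front is nearly unavoidable, because different fidelities may need different calibrating arms.

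**Proposition 1.** *For infinitely many $K$, there are costs, variations and a Gaussian instance with gaps at most 1 on which every $\delta$-correct algorithm has $c(\tau)=\Omega\big(W\ell_\delta\log K/\log\log K\big)$.*

## 5 Beyond Elimination

We now attain the instance-dependent bound and show how much it can save (proofs in Appendix D).

### 5.1 Matching the Flow Bound

The next algorithm plans flows on a pilot sample and tests them on fresh data. It takes a parameter $\varepsilon\in(0,1]$. Let $\alpha:=\log(24KM/\varepsilon)$.

---

**Algorithm 2: Flow Certification.** In phase $r=1,2,\dots$, set

$$B_r=2^r\lambda_1,\quad \omega_r=\sqrt{2\alpha/B_r},\quad L_r=\log(2r^2/\delta),\quad \kappa_r=2(\sqrt{L_r}+\sqrt\alpha)^2.$$

Use only the fidelities with $\lambda_m\le B_r$.

1. **Explore.** Pull each pair $(i,m)$ exactly $\lceil B_r/\lambda_m\rceil$ times, obtaining means $\hat\mu$.
2. **Plan.** Minimize $V=\sum\lambda_mn_{i,m}$ over an arm $a$, an allocation $n$, and flows $f^j$ from $a$ to each $j\ne a$, subject to
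$$\|f^j\|_n\le1,\qquad h(f^j,\hat\mu)-\omega_r\sum_{i,m}\sqrt{\lambda_m}\,|f^j_{i,m}|\ge1.$$
3. **Test.** If a plan exists with $V\le V_r:=\varepsilon^2/(16\omega_r^2)$, pull each pair $\lceil\kappa_rn_{i,m}\rceil$ more times, obtaining fresh means $\tilde\mu$. **Return** $a$ if $h(f^j,\tilde\mu)\ge\sqrt{2L_r/\kappa_r}$ for all $j\neq a$.

---

Planning amounts to $K$ convex programs. Let $C^*_{\bar m}(\mu)$ be the value of the program defining $C^*(\mu)$ when only fidelities $m\le\bar m$ may be used, so that $C^*_M=C^*$.

**Theorem 5.** *Flow Certification is $\delta$-correct. For every $\bar m\in[M]$, with $Q:=C^*_{\bar m}(\mu)+\lambda_{\bar m}$,*

$$c(\tau)\le C^*_{\bar m}(\mu)\log\frac1\delta+O\Big(Q\Big[\varepsilon\log\frac1\delta+\frac{KM}{\varepsilon^2}\log\frac{KM}\varepsilon+\log\log\frac{4Q}{\lambda_1}\Big]\Big).$$

With $\varepsilon=\log^{-1/3}(1/\delta)$, Theorems 1 and 5 give $c(\tau)/\log(1/\delta)\to C^*(\mu)$ on every Gaussian instance. With $\varepsilon=1$, the overhead matches Theorem 3 up to logarithms.

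### 5.2 When the Highest Fidelity Is Unnecessary

Let $D_j$ be the smallest slack of a chain from 1 to $j$ that avoids $v_M$.

**Proposition 2.** *Consider a Gaussian instance.*

*(a) If $D_j<\Delta_j$ for all $j\ge2$, the cost of Flow Certification is bounded independently of $\lambda_M$.*

*(b) Let $j\ge2$, and let $U$ be a set of vertices containing neither arm 1 nor arm $j$. Suppose that every chain from 1 to $j$ avoiding $U$ has slack at least $\Delta_j$. Then every $\delta$-correct algorithm makes, in expectation, at least $8\ell_\delta/\Delta_j^2$ pulls of pairs $(i,m)$ with $i\in U$ or $v_m\in U$.*

Taking $U=\{v_M\}$ shows that the optimal cost stays bounded as $\lambda_M\to\infty$ *if and only if* $D_j<\Delta_j$ for all $j$. Thus the shortest-path distance $D_j$ is the resolution of the cheap simulators taken together. We compute it for random errors.

**Theorem 6.** *Let the $q:=M-1$ cheap fidelities have a common variation bound $\gamma>0$, arbitrary offsets, and independent residuals uniform on $[0,\gamma]$. Fix $j\ge2$ and let*

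$$\zeta:=\frac1q+\frac{\log K}{\sqrt{Kq}}.$$

*(a) $\mathbb E[D_j]\le14\gamma\zeta$, and $\mathbb P(D_j\le t\gamma\zeta)\le2t$ for all $t>0$.*

*(b) If $K\to\infty$ with $K/q$ bounded, then $D_j/(\gamma\zeta)\to1$ in probability.*

*(c) The probability that some chain from 1 to $j$, avoiding $v_M$ and visiting exactly $p$ fidelities, has slack at most $x\gamma$ is at most $q^pK^{p-1}x^{2p}/(2p)!$.*

With two arms, the resolution is of order $\gamma/\sqrt q$. With many arms it improves to order $\gamma/q$, *however poor the added arms are*. For $K=q$, the threshold is $(1+o(1))\gamma\log K/K$. By (c), chains through at most $p$ fidelities need a gap of order at least $\gamma K^{-1+1/(2p)}$, so no bounded length reaches this threshold.

**Remark 2 (elimination loses an unbounded factor).** In the model of Theorem 6, take $q=K$, $\gamma\le1$, $\Delta_2=\gamma K^{-3/4}$, and $\Delta_j=3\gamma$ for $j\ge3$. With probability tending to one, $D_j<\Delta_j$ for all $j$, and yet every cheap direct chain from 1 to 2 has slack above $\Delta_2$.

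Proposition 2(b) then forces $8\ell_\delta K^{3/2}/\gamma^2$ pulls on fidelity $M$ or on arms $3,\dots,K$. Those arms can all be discarded with $O(K\gamma^{-2}\log(K/\delta))$ pulls. Any algorithm that spends no more than this on them pays $\Omega(\lambda_M\ell_\delta/\Delta_2^2)$. The cost of Flow Certification, instead, stays bounded as $\lambda_M\to\infty$.

## 6 Related Works

**Best-Arm Identification.** Our lower bounds use the change of measure of [7]. That a max–min quantity governs the asymptotic complexity is known in great generality [8, 9]. Our contribution is to solve this problem for bias variation and to derive its consequences. The halving schedule comes from [10], and the explore-then-verify scheme from [11, 12]. Pulling suboptimal arms is known to help in linear bandits [14]. Gaps between asymptotic and finite-confidence complexity appear in [12, 13], and the gap for ordinary Gaussian BAI was recently settled [15].

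**Multiple Fidelities.** The closest work is [1], which introduced bias variation after Fiegel et al. [16] had stressed order preservation. Under absolute bias bounds, Wang et al. [3] study fidelity selection, Poiani et al. [4] obtain the exact asymptotic cost, and Wang and You [5] give a general selection procedure. In that model the constraints separate across arms, and the closest alternative instance modifies only two arms [4]. Calibration through a third arm therefore plays no role there. The authors of [4] ask whether a worst-case scaling with $KM$ arises at moderate confidence. Theorem 3 shows that it does in the order-aware model, as a multiplier of $C^*$.

**Networks.** The link between additive two-way layouts and electrical flows is classical in the theory of block designs [17]. In our notation it is the case $\gamma_m=0$. Separating convex Gaussian hypotheses by a linear statistic is also standard [18]. The proof of Theorem 6 adapts the growth-process method used by Janson [19] for random shortest paths in the complete graph.

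## 7 Conclusions and Discussion

We have determined the cost of order-aware multi-fidelity BAI in two senses: exactly on each Gaussian instance as $\delta\to0$, and up to logarithms for given gaps at every $\delta\le0.1$. In both, the savings over earlier methods come from using suboptimal arms to connect fidelities.

Some limits remain. Logarithmic factors separate Theorem 2 from Theorem 4, and Theorem 3 from Theorem 5. By Proposition 1, a gap-dependent formula that is tight up to constants must be finer than $W$. The gains in Theorem 6 require accurate variation bounds, since overstating $\gamma$ adds the excess to the slack at every fidelity of a chain. Theorem 4 holds for any valid bounds. We report no experiments.

## Appendix A: Alternative Instances

**Lemma 1.** *Let $\mu$ be a Gaussian instance, and let $\mu'$ be admissible with $\mu'_j\ge\mu'_1$ for some $j\ge2$. Every $\delta$-correct algorithm with finite cost on $\mu$ satisfies*

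$$\sum_{i,m}\mathbb E_\mu[T_{i,m}]\,(\mu_{i,m}-\mu'_{i,m})^2\ge2\ell_\delta.$$

*Proof.* Lemma 1 of [7] states that $\sum\mathbb E_\mu[T_{i,m}]\,\mathrm{KL}_{i,m}\ge\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_{\mu'}(E))$ for every event $E$ determined at the stopping time. Here $\mathrm{KL}_{i,m}=(\mu_{i,m}-\mu'_{i,m})^2/2$, and $\mathrm{kl}$ is the binary relative entropy.

If $\mu'$ has a unique best arm, take $E$ to be the event of returning arm 1 and use $\mathrm{kl}(1-\delta,\delta)\ge\ell_\delta$. Otherwise, add $\eta>0$ to the whole row of a best arm of $\mu'$ other than 1. This preserves admissibility, and we let $\eta\to0$. ∎

**Lemma 2.** *For every real function $\varphi$ on the vertices, there is an admissible $\mu'$ with true means $\mu'_i=\mu_i+\varphi(i)-\varphi(v_M)$ and*

$$|\mu'_{i,m}-\mu_{i,m}|=\big(\varphi(i)-\varphi(v_m)-s(v_m\to i)\big)_++\big(\varphi(v_m)-\varphi(i)-s(i\to v_m)\big)_+.$$

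*Proof.* Let $z'_{i,m}$ be the point of $[0,\gamma_m]$ closest to $z_{i,m}-\varphi(i)+\varphi(v_m)$, and set $\mu'_{i,m}=\mu_i+\varphi(i)+b_m-\varphi(v_m)+z'_{i,m}$. This matrix is admissible. The change in entry $(i,m)$ is the distance from $z_{i,m}-\varphi(i)+\varphi(v_m)$ to $[0,\gamma_m]$, which is the stated expression. ∎

In words, a mean moves only if $\varphi$ rises along one of its two arcs by more than the slack. If $\varphi(j)-\varphi(1)\ge\Delta_j$, then Lemma 1 applies to $\mu'$.

## Appendix B: Proofs for Section 3

**Proof of Theorem 1.** Fix $\eta>0$ and let $n_{i,m}=\mathbb E[T_{i,m}]/(2\ell_\delta)+\eta$. For $j\ge2$, the admissible matrices with $\mu'_j\ge\mu'_1$ form the polyhedron

$$\mathcal A_j=\{(x_i+b_m+w_{i,m})_{i,m}:\ x_j\ge x_1,\ b\in\mathbb R^M,\ |w_{i,m}|\le\gamma_m/2\}.$$

Let $y\in\mathcal A_j$ minimize $d^2=\sum n_{i,m}(\mu_{i,m}-y_{i,m})^2$. By Lemma 1, $d\ge1$.

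Put $g_{i,m}=n_{i,m}(\mu_{i,m}-y_{i,m})$. By first-order optimality, $y$ maximizes $\langle g,\cdot\rangle$ on $\mathcal A_j$. Since this maximum is finite, the column sums of $g$ vanish and its row sums equal $t(e_1-e_j)$ for some $t\ge0$. Thus $g$ is a flow from 1 to $j$, and the maximum equals $\frac12\sum\gamma_m|g_{i,m}|$.

It follows that $h(g,\mu)=\langle g,\mu-y\rangle=d^2$ and $\|g\|_n=d$. So $f^j=g/d^2$ satisfies the constraints defining $C^*$. Hence $C^*(\mu)\le2\sum\lambda_mn_{i,m}$, which tends to $c(\tau)/\ell_\delta$ as $\eta\to0$. ∎

**Proof of Theorem 2.** Take zero offsets, $z_{1,m}=0$, and $z_{i,m}=\gamma_m$ for $i\ge2$. The arcs $1\to v_m$ and $v_m\to i$ with $i\ge2$ have slack $\gamma_m$. All other arcs have slack zero.

Let $T=c(\tau)/\ell_\delta$ and $u=\min_m(2\gamma_m+\sqrt{\lambda_m/T})$. Then $F(u)\le T$, and $(u-2\gamma_m)_+^2\le\lambda_m/T$ for all $m$. Fix $j\ge2$ and apply Lemma 2 with

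$$\varphi(1)=0,\quad\varphi(v_m)=\min\{u,\gamma_m\},\quad\varphi(j)=\max\{u,\Delta_j\},\quad\varphi(i)=u\ \text{ for the other arms}.$$

The means of arm 1 do not move. For $i\ne1,j$, the mean $\mu_{i,m}$ moves by $(u-2\gamma_m)_+$. The mean $\mu_{j,m}$ moves by the larger of this quantity and $(\Delta_j-\gamma_m-\min\{u,\gamma_m\})_+$. The square of the latter is at most $\lambda_m/G_u(\Delta_j)$.

Let $c_j$ be the expected cost spent on arm $j$. Lemma 1 gives

$$2\ell_\delta\le c(\tau)/T+c_j/G_u(\Delta_j),$$

so $c_j\ge\ell_\delta G_u(\Delta_j)$. Summing over $j$ gives $T\ge\sum_jG_u(\Delta_j)$. Together with $T\ge F(u)$, this yields $2T\ge W$. ∎

**Proof of Theorem 3.** Let $\theta=\sqrt{33/C}$ and $\Delta=\theta\sqrt{\lambda_{\bar m}}$. Take $C$ large enough that $4\Delta\le\min_{m<M}\gamma_m$ and $8K\lambda_1\le\theta^{-2}$.

*The instances.* Define a base instance with true means $(0,-\Delta,-1,\dots,-1)$ and zero offsets. Its residuals are $\gamma_m/2$, except that for $a\ge3$ and $2\le m\le\bar m$,

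$$z_{1,1}=\gamma_1,\qquad z_{a,1}=0,\qquad z_{2,m}=0,\qquad z_{a,m}=\gamma_m-\Delta-\theta\sqrt{\lambda_m}.$$

For each of these $N$ pairs $e=(a,m)$, obtain $\mu^e$ by adding $2\theta\sqrt{\lambda_m}$ to entry $e$. All residuals remain in $[0,\gamma_m]$.

In $\mu^e$, the chain $1\to v_1\to a\to v_m\to2$ has slack $\Delta-\theta\sqrt{\lambda_m}$ and $\Lambda\le4\sqrt{\lambda_m}$. Each chain $1\to v_1\to a'$ with $a'\ge3$ has slack zero. By (3), $C^*(\mu^e)\le32\theta^{-2}+8K\lambda_1\le C$.

*A common alternative.* Let $\Delta'=\Delta+\theta\sqrt{\lambda_1}\le2\Delta$. Apply Lemma 2 to the base instance, with $\varphi=\Delta'$ on $\{2,v_2,\dots,v_{M-1}\}$ and $\varphi=0$ elsewhere. Every arc entering this set has slack at least $\Delta'$, except $v_M\to2$. The resulting $\mu'$ therefore differs from the base instance only at $(2,M)$, and its unique best arm is 2.

*Indistinguishability.* Abort the algorithm before any pull that would take its cost above $B=N/(8\theta^2)$. Under $\mu'$, some pair $e=(a,m)$ then has $\lambda_m\mathbb E'[T_e]\le B/N$. Also $\lambda_{\bar m}\mathbb E'[T_{2,M}]\le B/N$, since $\lambda_M\ge N\lambda_{\bar m}$. By the chain rule, the laws of the aborted run satisfy

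$$\mathrm{KL}(\mathbb P',\mathbb P^e)\le2\theta^2\big(\lambda_m\mathbb E'[T_e]+\lambda_{\bar m}\mathbb E'[T_{2,M}]\big)\le\tfrac12.$$

By Pinsker's inequality, on $\mu^e$ the algorithm returns arm 1 within cost $B$ with probability at most $\delta+\frac12$. Its cost thus exceeds $B$ with probability at least $\frac12-2\delta\ge0.3$. Finally, $0.3B=NC/880$. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 4.** A measurement with budget $B$ costs at most $33\beta B$. Call it *accurate* if it lies within $\frac14\sqrt{\lambda_{m(B)}/B}$ of its mean. Given the past, this fails with probability at most $2e^{-\beta}$. Two accurate measurements $Y_i,Y_j$ with the same budget $B$ satisfy

$$|(Y_i-Y_j)-(\mu_i-\mu_j)|\le\rho(B).\tag{4}$$

Phase $r$ makes at most $2K+17R+1\le19K$ measurements. They are all accurate with probability at least $1-\delta/(2r^2)$.

*Correctness.* Suppose that all measurements in all phases are accurate, which has probability at least $1-\delta$. If round $k$ is cleared in Step 1, then (4) shows that every arm dropped in it is suboptimal. If it is cleared by auditing $a\in A_k$, then $\mu_{\hat\imath}-\mu_a>\rho(B_k)$. Every dropped arm $j$ has $Y_j\le Y_a$, so $\mu_j\le\mu_a+\rho(B_k)<\mu_{\hat\imath}$. Hence a cleared round never drops the best arm, and any returned arm is correct.

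*Choice of $u$.* There is $u\le1$ with $F(u)+\sum_jG_u(\Delta_j)\le3W$. To see this, take $u_0$ for which the expression is at most $3W/2$. If $u_0>1$, take $u=1$. Since the gaps are at most 1, we have $G_1(\Delta_j)=G_{u_0}(\Delta_j)=F(\Delta_j)$, and $F(1)\le F(\Delta_2)\le 3W/2$.

*Phases with $T\ge24W$.* The fidelity attaining $F(u)$ has $\lambda_m\le F(u)\le T$ and $2\gamma_m+\sqrt{\lambda_m/T}\le u$. Hence $2\rho(T)\le u$.

Call an arm $a\ne1$ *easy* in round $k$ if $G_u(\Delta_a)<B_k$. The fidelity attaining $G_u(\Delta_a)$ then has $\lambda_m\le B_k$ and $\Delta_a>\gamma_m+\min\{u,\gamma_m\}+\sqrt{\lambda_m/B_k}$. Therefore

$$\Delta_a>\rho(B_k)+\min\{u,\rho(B_k)\}.\tag{5}$$

Let $s=|S_k|\ge2$. At most $3W/B_k\le s/8$ suboptimal arms are not easy. Since $1+\lfloor s/8\rfloor\le(s/2+1)/2\le|A_k|/2$, at least half of the pool is easy.

Assume that the measurements of Step 1 are accurate. If $1\in S_k$, then by (4) and (5) arm 1 ranks strictly above an easy member of $A_k$, so it is kept. By induction, $\hat\imath=1$. There are now two cases for round $k$.

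- If $\rho(B_k)\le u$, an easy $a\in A_k$ has $\Delta_a>2\rho(B_k)$. Thus $Y_1-Y_a>\rho(B_k)$, and Step 1 clears the round.
- Otherwise, an easy $a$ has $\Delta_a>\rho(B_k)+2\rho(T)$. Auditing it clears the round, provided $Z$ and $Z'$ are accurate.

The expected number of draws needed to obtain an easy arm from every pool is at most $2R$. By Markov's inequality, it exceeds $16R$ with probability at most $1/8$. So the phase returns an arm with probability at least $1-\frac18-\frac\delta2\ge\frac34$.

*Cost.* A phase costs $O(\beta TR)$. Let $r_0$ be the first phase with $T\ge24W$. Since $W\ge(K-1)\lambda_1$, this phase has $T\le48W$. Phase $r_0+k$ is reached with probability at most $4^{-k}$, and summing over phases gives the bound.

For arbitrary gaps, $\rho(T/K)\to0$ as $T\to\infty$. Step 1 then clears all rounds in every sufficiently late accurate phase, so the algorithm still stops almost surely. ∎

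**Proof of Proposition 1.** Let $q\ge3$, $M=q+1$, $u=1/(2q+1)$, $\gamma_m=2u(M-m)$ and $\lambda_m=q^m$. For each $m\le q$, include a group $J_m$ of $q^{q-m}$ arms with gap $\gamma_m+u\le1$. Then $q=\Theta(\log K/\log\log K)$. Evaluating the infimum defining $W$ at $u/2$ gives $W\le8\lambda_M/u^2$.

For $m\le q$, set $z_{1,m}=0$, $z_{i,m}=\gamma_m$ for $i\in J_m$, and $z_{i,m}=\gamma_m-u$ for the other arms. Fix $j\in J_m$. Apply Lemma 2 with $\varphi(j)=\gamma_m+u$, with $\varphi=u$ on $v_m$ and on $J_m\setminus\{j\}$, and with $\varphi=0$ elsewhere. Only two kinds of entries move:

- $(a,M)$ for $a\in J_m\setminus\{j\}$, by $u$;
- $(j,m+k)$ for $k\ge1$, by at most $2u(k+1)$.

Average the inequality of Lemma 1 over $j\in J_m$. For $a\in J_m$, the coefficient of $\lambda_{m+k}\mathbb E[T_{a,m+k}]$ is at most

$$\frac{u^2}{\lambda_M}+\frac{4u^2(k+1)^2}{q^{q+k}}\le\frac{17u^2}{\lambda_M}.$$

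The expected cost spent on $J_m$ is therefore at least $2\ell_\delta\lambda_M/(17u^2)\ge W\ell_\delta/68$. Summing over the $q$ groups completes the proof. ∎

## Appendix D: Proofs for Section 5

**Proof of Theorem 5.** Given a plan, $h(f^j,\tilde\mu)-h(f^j,\mu)$ is centered and subgaussian with variance parameter at most $1/\kappa_r$. If $a\ne1$, the flow from $a$ to arm 1 has $h(f^1,\mu)\le0$ by (2). The test then accepts with probability at most $e^{-L_r}$. These probabilities sum to less than $\delta$.

*Faulty phases.* Let $E_r$ be the event that $|\hat\mu_{i,m}-\mu_{i,m}|\le\omega_r\sqrt{\lambda_m}$ for all pairs used in phase $r$. It fails with probability at most $2KMe^{-\alpha}$. On $E_r$, every plan has $h(f^j,\mu)\ge1$ for all $j\ne a$. By the choice of $\kappa_r$, its test rejects with probability at most $Ke^{-\alpha}$.

Call a phase *faulty* if $E_r$ fails or if a test is run and rejects. Given the past, this has probability at most $\varepsilon/8$.

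*Quality of the plan.* Assume $Q<\infty$ and let $V^*=C^*_{\bar m}(\mu)/2$. Let $r_0$ be the first phase with $V_r\ge V^*$ and $B_r\ge\lambda_{\bar m}$. Since $V_r=\varepsilon^2B_r/(32\alpha)$, we have $B_{r_0}=O(\alpha Q/\varepsilon^2)$ and $V_{r_0}=O(Q)$.

Take an optimal solution $(n,(f^j))$ for $C^*_{\bar m}(\mu)$. By Cauchy–Schwarz, $\sum\sqrt{\lambda_m}|f^j_{i,m}|\le\sqrt{V^*}$. For $r\ge r_0$, on $E_r$, the left side of the second planning constraint is therefore at least $1-2\omega_r\sqrt{V^*}\ge1-\varepsilon/2$. Rescaling the flows and the allocation gives a plan with

$$V\le V^*/(1-\varepsilon/2)^2\le(1+3\varepsilon)V^*.$$

For $r<r_0$, a tested plan has $V\le V_r\le\max\{V^*,\varepsilon^2\lambda_{\bar m}\}$. So any plan tested in a non-faulty phase has $V\le V^*+O(\varepsilon Q)$.

Moreover, $V_r\ge4V^*$ for $r\ge r_0+2$, so every such phase that is not faulty ends the run. Phase $r_0+2+k$ is thus reached with probability at most $8^{-k}$. Since $C^*_M(\mu)<\infty$ by (3), the algorithm stops almost surely.

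*Cost.* We add three contributions.

- Exploration and rounding cost at most $3KMB_r$ in phase $r$. Their expected total is $O(KM\alpha Q/\varepsilon^2)$.
- Apart from rounding, a test costs at most $\kappa_rV_r$. Tests in faulty phases have expected total cost $O(\varepsilon Q\kappa_{r_0})$.
- At most one test occurs in a non-faulty phase, and it occurs in the last phase $\hat r$. It costs at most $(V^*+O(\varepsilon Q))\kappa_{\hat r}$.

Finally, $\kappa_r\le2(1+\varepsilon)L_r+4\alpha/\varepsilon$, and

$$\mathbb E[\log(2\hat r^2)]=O(\log(2r_0))=O\big(\alpha+\log\log(4Q/\lambda_1)\big).$$

Substituting these estimates gives the theorem. ∎

**Proof of Proposition 2.** (a) The construction behind (3), applied to chains avoiding $v_M$, shows that $C^*_{M-1}(\mu)<\infty$. The bound of Theorem 5 with $\bar m=M-1$ does not involve $\lambda_M$.

(b) Outside $U$, let $\varphi$ be the shortest-path distance from arm 1 in the graph with $U$ removed, capped at $\Delta_j$. On $U$, let $\varphi=\Delta_j/2$. Then $\varphi(j)-\varphi(1)=\Delta_j$. By the triangle inequality, Lemma 2 moves no pair whose two endpoints lie outside $U$. It moves every other pair by at most $\Delta_j/2$. Lemma 1 gives the claim. ∎

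**Proof of Theorem 6.** Rescale so that $\gamma=1$, and remove $v_M$.

*Counting chains.* There are at most $q^pK^{p-1}$ chains from 1 to $j$ through $p$ fidelities. Each uses $2p$ distinct pairs, so its slack is a sum of $2p$ independent uniform variables. Such a sum is at most $x$ with probability at most $x^{2p}/(2p)!$. This proves (c). Summing over $p$ gives

$$\mathbb P(D_j\le x)\le\big(\cosh(x\sqrt{Kq})-1\big)/K.\tag{6}$$

For the tail bound in (a), assume $t\le1/2$. If $\zeta\le2/q$, then $D_j\le t\zeta$ requires one of the $q$ arcs leaving arm 1 to have slack at most $2t/q$. This has probability at most $2t$. Otherwise $\zeta\le2\log K/\sqrt{Kq}$, and (6) gives the bound

$$\frac{\cosh(2t\log K)-1}{K}\le4t^2\,\frac{\cosh(\log K)-1}{K}\le2t.$$

*A growth process.* Run Dijkstra's algorithm from arm 1. When a vertex is settled, reveal the slacks of its arcs to unsettled vertices. Each pair is revealed once, and given the past its slack is uniform in either direction. The distances therefore have the same law as in the undirected complete bipartite graph with independent uniform weights.

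Replacing each weight $w$ by $-\log(1-w)\ge w$ only increases distances, and makes the weights standard exponential. By memorylessness, the ball around arm 1 then grows as a Markov process in its radius. When it contains $a$ arms and $b$ fidelities, each remaining arm joins at rate $b$ and each remaining fidelity joins at rate $a$.

Let $k=\min\{K,q\}$, fix $\eta\in(0,1)$, and set $X=a\sqrt{k/K}+b\sqrt{k/q}$. The jumps of $X$ are at most 1. We bound four successive stages, some of which may be empty.

1. The first fidelity joins after mean time $1/q$. From then on, $X\ge1$.

2. While $X\le\eta k$, we have $a\le\eta K$ and $b\le\eta q$. The drift of $X$ is then
$$b(K-a)\sqrt{k/K}+a(q-b)\sqrt{k/q}\ge(1-\eta)\sqrt{Kq}\,X.$$
Let $\Psi(x)=\int_1^x dy/\max\{1,y-1\}$. A jump of size $d\le1$ raises $\Psi(X)$ by at least $d/X$, so $\Psi(X)$ has drift at least $(1-\eta)\sqrt{Kq}$. It stays at most $\Psi(k+1)=1+\log k$ during this stage. By Dynkin's formula, the stage has mean length at most $(1+\log k)/((1-\eta)\sqrt{Kq})$.

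3. Next, wait until $b\ge b_0:=\eta\sqrt{kq}/2$. Before that, $X>\eta k$ forces $a\ge\eta\sqrt{kK}/2$, so $b$ increases at rate at least $\eta q\sqrt{kK}/4$. Since $b\ge1$, at most $b_0$ increments are needed. The mean length is at most $2/\sqrt{Kq}$.

4. If arm $j$ has not yet joined, it does so at rate at least $b_0$.

Adding the stages,

$$\mathbb E[D_j]\le\frac1q+\frac{1+\log K}{(1-\eta)\sqrt{Kq}}+\frac2{\sqrt{Kq}}+\frac2\eta\Big(\frac1q+\frac1{\sqrt{Kq}}\Big).\tag{7}$$

With $\eta=1/2$, this is $5/q+(8+2\log K)/\sqrt{Kq}\le14\zeta$, which completes (a).

For (b), the assumptions give $\zeta\sim\log K/\sqrt{Kq}$. Since $\eta$ is arbitrary, (7) gives $\limsup\mathbb E[D_j/\zeta]\le1$. By (6), $\mathbb P(D_j/\zeta\le1-\eta)\to0$ for every $\eta>0$. These two facts imply $\mathbb E|D_j/\zeta-1|\to0$, and hence convergence in probability. ∎
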